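\documentclass[11pt,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\kl}{\textnormal{KL}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\def\RR{\mathbb R}
\def\FF{\mathbb F}
\def\XX{\mathbb X}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\HH{\mathcal H}

\begin{document}

\begin{center}
{\bf\LARGE On The Dimension Of Posterior Inconsistency:\\[4pt]
A Sharp Form Of Doob's Theorem}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Doob's theorem confines posterior inconsistency to a prior null set. Classical theory removes this set from the KL support when complex densities receive exponentially small prior mass. We determine how large it can be when that mass decays polynomially. If the negative logarithm of the prior mass of a Hellinger ball around a prior draw has a finite moment of order $r$, then the set of inconsistency has codimension at least $2r$: on almost every smooth $d$-dimensional slice of the model, parametric or not, it has zero $(d-2r)$-dimensional Hausdorff measure, and it is empty when $r\geq d/2$. This is exact. In one fixed smooth and identifiable $d$-parameter model, a subset of the unit cube can be made to consist of points of inconsistency by such a prior if and only if it is null for that measure. We also solve the cosine model $f_\theta(x)\propto 1+\cos(\theta x)$, which Bariletto and Walker expected to be consistent under every continuous and eventually decreasing prior density. If such a density is positive at the origin, the posterior is consistent at the uniform distribution if and only if $(\ln^+\theta)^{1/4}$ has finite prior mean.
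\end{abstract}

\section{Introduction}

This article concerns the set of densities at which a posterior distribution fails to be Hellinger consistent. Two kinds of general results describe it. The first, due to \citet{doob1949} and extended to density estimation by \citet{lijoi2004}, asks nothing of the prior and concludes that the set has prior probability zero. Null sets may be very large, as \citet{freedman1965} showed. The second starts from the Kullback--Leibler (KL) support condition of \citet{schwartz1965} and concludes that the set misses the KL support altogether. For this, the prior must put exponentially small mass outside sieves of linear entropy \citep{barron1988,barron1999,ghosal1999}, or satisfy a related summability condition \citep{walker2004}. Particular models may need less, as \citet{bariletto2026} recently showed for Gaussian mixtures. In general, however, some condition is needed: in the counterexample of \citet{barron1999} the mass outside the sieves decays polynomially, and consistency fails at one density.

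\citet{bariletto2025} studied that counterexample and derived a necessary condition for inconsistency, from which they argued that the phenomenon is highly exceptional. They left two problems open. The first, raised in Section~3.1 of the revised version of their article, is whether the set of inconsistency is small in a sense that is not measured by the prior itself. The second, raised in Section~5.1 of the original version, concerns the family $f_\theta(x)\propto1+\cos(\theta x)$ of \citet{bariletto2025flores}. They ask whether any prior with full KL support is inconsistent in this model, and conjecture that continuous, eventually decreasing priors cannot produce the averaging of oscillations that drives Barron's example.

Our main result answers the first problem in terms of Hausdorff measure. We attach to a prior its \emph{entropy moments} (Definition~\ref{def:moment}), which make no reference to the true density. In Euclidean models they are typically finite as soon as the corresponding moments of $\ln^+|\theta|$ are. Theorem~\ref{thm:main} shows that each unit of moment removes two dimensions from Doob's null set: if the moment of order $r$ is finite, then on almost every smooth $d$-dimensional slice of the model,
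\[
\HH^{d-2r}\big(\{\theta:\text{the posterior is inconsistent at }f_\theta\}\big)=0 .
\]
Theorem~\ref{thm:converse} shows that nothing more can be said about size. In one fixed smooth model, every $\HH^{d-2r}$-null subset of the unit cube consists of points of inconsistency for some smooth positive prior with that moment. In particular, $d/2$ is the exact order of moment that turns ``almost every parameter'' into ``every parameter.'' Below it, inconsistency can be topologically generic in the cube. Thus finite dimension, smoothness and identifiability do not reduce it to the few isolated points anticipated by \citet{bariletto2025flores}.

The same moments settle the second problem. Theorem~\ref{thm:cosine} gives necessary and sufficient conditions for consistency in the cosine model, both almost surely and in probability, with no assumption on the tail of the prior. The conjecture turns out to be false, although only logarithmic tails violate it. Proposition~\ref{prop:alignment} adds that the alignment between prior and likelihood found by \citet{bariletto2025} holds for all such tails, whether or not the posterior is consistent.

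Several of our tools are borrowed. The affinity bound of Lemma~\ref{lem:lecam} is Le Cam's. The principle that prior mass outside a sieve is harmless when it is small compared with the mass near the truth appears in \citet[Theorem~2.4]{ghosal2000} and in the remote contiguity theory of \citet{kleijn2021}; it essentially accounts for our sufficient condition for consistency in probability. Lemma~\ref{lem:doob} is a Bayesian analogue of the theorem of \citet{baum1965}. The second moment computation in Lemma~\ref{lem:osc} is standard in minimax testing \citep{ingster2003}, and the transition it describes is akin to the all-or-nothing phenomenon of \citet{niles2020}. We are not aware of earlier bounds on the Hausdorff dimension of Doob's null set.

Section~\ref{sec:setup} fixes notation and gives a rate in Doob's theorem. Section~\ref{sec:cosine} solves the cosine model. Section~\ref{sec:size} proves the dimension bound and its converse, and Section~\ref{sec:conclusion} closes with open problems.

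\section{Formal setup and preliminary results}\label{sec:setup}

Let $\lambda$ be a $\sigma$-finite Borel measure on a separable metric space $\XX$, and let $\FF$ be the set of all $\lambda$-densities. We give $\FF$ the Hellinger metric, $d_h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,\dd\lambda$, and its Borel $\sigma$-algebra, and we fix jointly measurable versions of the densities. Write $B(f,\eps)$ for the open Hellinger ball, $f^n(x_{1:n})=\prod_{i\leq n}f(x_i)$, and $F^\infty$ for the law of an iid sequence from $f$. A prior $\Pi$ on $\FF$ has posteriors
\[
\Pi_n(A)=\frac{1}{Z_n}\int_A f^n(X_{1:n})\,\Pi(\dd f),\qquad Z_n=\int_\FF f^n(X_{1:n})\,\Pi(\dd f).
\]
If $Z_n\notin(0,\infty)$ we set $\Pi_n=0$, so that an undefined posterior counts as a failure. For a true density $f_\star$, put $R_n(f)=f^n(X_{1:n})/f_\star^n(X_{1:n})$. The density $f_\star$ is in the KL support of $\Pi$ if every set $\{f:\kl(f_\star,f)<\delta\}$ has positive prior mass, where $\kl(f,g)=\int f\ln(f/g)\,\dd\lambda$. The letters $c$ and $C$ denote positive constants that may change from line to line.

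\begin{definition}
For $\eps\in(0,1)$, let $L_\eps(f)=\sup\{n:\Pi_n(B(f,\eps))<1-\eps\}$, with $\sup\emptyset=0$. The posterior is \emph{consistent at $f$} if $L_\eps(f)<\infty$ almost surely under $F^\infty$, for every $\eps$. The \emph{exceptional set} $\mathcal E(\Pi)$ consists of the densities at which it is not consistent.
\end{definition}

This is the usual almost sure Hellinger consistency. Since $L_\eps$ is jointly measurable in $f$ and the data, $\mathcal E(\Pi)$ is a Borel set. Doob's theorem says that $\Pi(\mathcal E(\Pi))=0$.

\begin{definition}\label{def:moment}
Let $S_\eps(f)=-\ln\Pi(B(f,\eps))$. The prior has an \emph{entropy moment of order $r>0$} if $\int S_\eps^r\,\dd\Pi<\infty$ for every $\eps>0$.
\end{definition}

The quantity $S_\eps(f)$ is the information needed to locate a prior draw to within $\eps$. The moment is finite if there are partitions into cells of arbitrarily small diameter whose masses satisfy $\sum_jp_j\{\ln(1/p_j)\}^r<\infty$. For $r=1$ this means finite Shannon entropy, which is far weaker than the condition $\sum_j\sqrt{p_j}<\infty$ of \citet{walker2004}. The moment can also be checked with the usual sieves.

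\begin{lemma}\label{lem:sieve}
Suppose that for every $\eps>0$ there are a constant $C$ and sets $\FF_n$, each a union of at most $e^{Cn}$ balls of radius $\eps$, with $\sum_nn^{r-1}\Pi(\FF_n^c)<\infty$. Then $\Pi$ has an entropy moment of order $r$.
\end{lemma}

\begin{proof}
If $f\in\FF_n$ and $S_{2\eps}(f)>(C+1)n$, then $f$ lies in one of the balls, and that ball has mass below $e^{-(C+1)n}$. Hence $\Pi(S_{2\eps}>(C+1)n)\leq\Pi(\FF_n^c)+e^{-n}$.
\end{proof}

For example, consider a Euclidean model such that, for some $b\geq0$ and $\alpha>0$,
\begin{equation}\label{eq:growth}
d_h(f_\theta,f_{\theta'})\leq C(1+|\theta|+|\theta'|)^b\,|\theta-\theta'|^\alpha .
\end{equation}
Covering $\{|\theta|\leq e^n\}$ shows that $\int(\ln^+|\theta|)^r\,\Pi(\dd\theta)<\infty$ suffices. For histograms with a random number $N$ of equal bins and any prior on the heights, a finite $r$th moment of $N$ suffices. Barron's prior has entropy moments of every order $r<1/2$.

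The next inequality is classical \citep[Chapter~16]{lecam1986}; see also \citet{walker2004}.

\begin{lemma}\label{lem:lecam}
Let $\Pi^1,\Pi^2$ be measures of mass at most one on Borel sets $A_1,A_2\subseteq\FF$, and put $q_{i,n}=\int f^n\,\Pi^i(\dd f)$. If every mixture over $A_1$ is at Hellinger distance at least $\delta$ from every mixture over $A_2$, then $\int\sqrt{q_{1,n}q_{2,n}}\,\dd\lambda^n\leq e^{-n\delta^2/2}$.
\end{lemma}

\begin{proof}
As a function of $x_n$, the ratio $q_{i,n}/q_{i,n-1}$ is a mixture over $A_i$. Integrating out $x_n$ therefore produces a factor of at most $1-\delta^2/2$. Iterate.
\end{proof}

Let $\PP$ be the Bayesian joint law, under which $f\sim\Pi$ and the data are iid from $f$.

\begin{lemma}\label{lem:doob}
For every $\eps\in(0,1)$ there are $c,C$, depending only on $\eps$, such that for all $N\geq1$,
\[
\PP(L_\eps(f)\geq N)\leq C\big\{\Pi(S_{\eps/9}>cN)+e^{-cN}\big\}.
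\]
In particular, an entropy moment of order $r$ implies $\sum_k2^{kr}\,\PP(L_\eps(f)\geq2^k)<\infty$.
\end{lemma}

\begin{proof}
Put $\delta=\eps/9$, $c=\delta^2/8$ and $A=\{S_\delta\leq cN\}$. A $2\delta$-separated subset of $A$ has at most $e^{cN}$ points, because the $\delta$-balls around them are disjoint. A maximal one, $g_1,\dots,g_m$, yields a Borel partition of $A$ into sets $A_j\subseteq B(g_j,2\delta)$. By convexity of $d_h^2(\cdot,g_j)$, mixtures over $A_j$ are within $2\delta$ of $g_j$.

Suppose that a point of $A_j$ and a point of $A_l$ are at distance at least $\eps$. Then $d_h(g_j,g_l)\geq5\delta$, so Lemma~\ref{lem:lecam} applies to $q_j=\int_{A_j}f^n\,\dd\Pi$ and $q_l$. Since $Z_n\geq\sqrt{q_jq_l}$,
\[
\EE\big[1_{A_j}(f)\,\Pi_n(A_l)\big]=\int\frac{q_jq_l}{Z_n}\,\dd\lambda^n\leq e^{-4cn}.
\]
Summing over such pairs and over $n\geq N$ gives
\[
\sum_{n\geq N}\EE\big[1_A(f)\,\Pi_n(A\setminus B(f,\eps))\big]\leq Ce^{-2cN}.
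\]
Next, $\Pi_n(A^c)$ is a $\PP$-martingale, so $\PP(\sup_n\Pi_n(A^c)>\eps/2)\leq2\Pi(A^c)/\eps$. If $L_\eps(f)\geq N$, then either $f\notin A$, or $\sup_n\Pi_n(A^c)>\eps/2$, or $f\in A$ and $\Pi_n(A\setminus B(f,\eps))>\eps/2$ for some $n\geq N$. Markov's inequality completes the proof.
\end{proof}

\section{The cosine model}\label{sec:cosine}

Let $\XX=[0,1]$ with Lebesgue measure. For $a\in\{1/2,1\}$ and $\theta\geq0$, define
\[
g_\theta(x)=\frac{1+a\cos(\theta x)}{z(\theta)},\qquad z(\theta)=1+a\sinc\theta\in[3/4,2],
\]
where $\sinc\theta=\sin(\theta)/\theta$. The model of \citet{bariletto2025flores} has $a=1$; the value $a=1/2$ is needed only in Section~\ref{sec:size}. We regard priors as measures on $[0,\infty)$ and write $P_\theta,E_\theta$ for sampling from $g_\theta$. The true density is $g_0=1$, so that $R_n(\theta)=g_\theta^n(X_{1:n})$.

We have $g_\theta\leq3$, and $\theta\mapsto g_\theta$ is Lipschitz in the supremum norm. The function $\|g_\theta-1\|_1$ is continuous, is positive for $\theta>0$, and tends to $2a/\pi$. Hence
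\begin{equation}\label{eq:separation}
\inf_{\theta\geq t}\|g_\theta-1\|_1>0\quad\text{for every }t>0,
\end{equation}
and consistency at $g_0$ means that $\Pi_n([t,\infty))\to0$ for every $t\in(0,1]$. Direct integration gives
\begin{gather}
\Big|\int_0^x(g_\theta-1)\Big|=\frac{a\,|\sin(\theta x)-x\sin\theta|}{\theta z(\theta)}\leq\frac3\theta,\label{eq:cdf}\\
\int_0^1g_\theta g_{\theta'}-1=a^2\,\frac{\sinc(\theta-\theta')+\sinc(\theta+\theta')-2\sinc\theta\,\sinc\theta'}{2z(\theta)z(\theta')}\leq\frac{4}{\min(\theta,\theta',|\theta-\theta'|)}.\label{eq:corr}
\end{gather}

Call $I_j=[j,j+1)$, $j\geq0$, a \emph{cell}. The following lemma says that, at sample size $n$, a measure spread over $e^{2n}$ cells imitates the uniform distribution, while a measure on $e^{cn}$ cells with $c$ small is rejected.

\begin{lemma}\label{lem:osc}
\textnormal{(i)} If $Q$ is a probability measure on $[n^2,\infty)$ and $Q(I_j)\leq e^{-2n}$ for all $j$, then
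\[
E_0\Big(\int R_n\,\dd Q-1\Big)^2\leq C/n,
\]
with $C$ universal.

\textnormal{(ii)} For every $t>0$ there are $C,\kappa>0$ such that, if $Q$ is a measure of mass at most one on $[t,\infty)$ carried by $J$ cells, then $E_0(\int R_n\,\dd Q)^{1/2}\leq CJe^{-\kappa n}$ for all $n$.
\end{lemma}

\begin{proof}
(i) The left side equals $\iint(\int g_\theta g_{\theta'})^n\,Q(\dd\theta)Q(\dd\theta')-1$. Pairs with $|\theta-\theta'|<n^2$ have mass at most $(2n^2+1)e^{-2n}$, and for them the integrand is at most $3^n$. For the other pairs it is at most $(1+4/n^2)^n$, by \eqref{eq:corr}. Since $3<e^2$, the claim follows.

(ii) Let $\beta$ be the infimum in \eqref{eq:separation}. Split each $I_j\cap[t,\infty)$ into a bounded number of intervals over which the densities have $L^1$ diameter at most $\beta/2$. Mixtures over one interval are at $L^1$ distance at least $\beta/2$ from $g_0$, and so at Hellinger distance at least $\beta/4$. Apply Lemma~\ref{lem:lecam} to each interval and use subadditivity of the square root.
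\end{proof}

For the rest of this section $a=1$. We assume that, for some $r>0$,
\begin{equation}\label{eq:origin}
c\,\theta^{4r}\leq\Pi([0,\theta])\leq C\,\theta^{4r},\qquad0<\theta\leq1 .
\end{equation}
A prior density that is positive and continuous at the origin has $r=1/4$. Let $\hat F_n$ be the empirical distribution function. For a fixed $t\in(0,1]$, put
\[
W_n=\sqrt n\sup_{x\in[0,1]}|\hat F_n(x)-x|,\qquad G_n=\int_{[0,t)}R_n\,\dd\Pi,\qquad M_n=\int_{[t,\infty)}R_n\,\dd\Pi .
\]
The posterior odds of $[t,\infty)$ are $M_n/G_n$.

\begin{lemma}\label{lem:local}
For every sample,
\begin{equation}\label{eq:local}
c\,n^{-r}(1+W_n)^{-2r}\leq G_n\leq Cn^{-r}e^{CW_n^2}.
\end{equation}
Moreover, for every $p>0$ there is $C_p$ such that, if $\theta=0$ or $\theta\geq\sqrt N$,
\begin{equation}\label{eq:max}
E_\theta\max_{n\leq N}(\sqrt n\,W_n)^p\leq C_pN^{p/2}.
\end{equation}
\end{lemma}

\begin{proof}
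For $\theta\leq1$ the densities are bounded away from zero, and $g_\theta(x)=1+\theta^2(1/3-x^2)/4+O(\theta^4)$. Thus $c\theta^4\leq\kl(g_0,g_\theta)\leq C\theta^4$. The function $\ln g_\theta$ is monotone with total variation at most $\theta^2$, so integration by parts gives
\[
|\ln R_n(\theta)+n\,\kl(g_0,g_\theta)|\leq\sqrt n\,W_n\theta^2 .
\]
It follows that $R_n(\theta)\geq c$ for $\theta\leq(t/2)\,n^{-1/4}(1+W_n)^{-1/2}$, and that $R_n(\theta)\leq\exp(CW_n^2-cn\theta^4)$ for $\theta\leq1$. Integrating these bounds with \eqref{eq:origin} proves \eqref{eq:local}.

Let $F_\theta$ be the distribution function of $g_\theta$. Under $P_\theta$, the sequence $n\|\hat F_n-F_\theta\|_\infty$ is a submartingale, and $P_\theta(\sqrt N\|\hat F_N-F_\theta\|_\infty>y)\leq2e^{-2y^2}$ \citep{massart1990}. By Doob's maximal inequality, its maximum over $n\leq N$ has $p$th moment at most $C_pN^{p/2}$. By \eqref{eq:cdf}, it differs from $\sqrt n\,W_n$ by at most $3\sqrt N$.
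\end{proof}

\subsection{Inconsistency}

Let $p_j=\Pi(I_j)$, and let $T(u)=\sum_jp_j\,1\{p_j\leq e^{-u}\}$ be the total mass of the cells of mass at most $e^{-u}$. Beyond \eqref{eq:origin}, the prior is arbitrary. It may have atoms, gaps or singular parts.

\begin{theorem}\label{thm:cosine}
Assume \eqref{eq:origin}, and let the data be uniform.
\begin{enumerate}
\item[\textnormal{(i)}] The posterior is Hellinger consistent in probability if and only if $u^rT(u)\to0$ as $u\to\infty$. If $u^rT(u)\to\infty$, then $\Pi_n([1,\infty))\to1$ in probability.
\item[\textnormal{(ii)}] The posterior is Hellinger consistent almost surely if and only if
\begin{equation}\label{eq:cosmoment}
\sum_jp_j\{\ln(1/p_j)\}^r<\infty .
\end{equation}
Otherwise, $\limsup_n\Pi_n([1,\infty))=1$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix $t\in(0,1]$ and $\delta>0$, and take $\kappa$ from Lemma~\ref{lem:osc}. For large $N$, let $U_N$ be the union of the cells with $j\geq N$ and $p_j\leq e^{-\kappa N/2}$. Write $M_n=M_n'+M_n''$, where $M_n''=\int_{U_N}R_n\,\dd\Pi$.

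At most $N+e^{\kappa N/2}$ cells contribute to $M_n'$. By Lemma~\ref{lem:osc}(ii) and Markov's inequality, $M_n'\leq e^{-\kappa N/2}$ for all $n\in[N,2N]$, except with probability $CNe^{-\kappa N/4}$. Since $W_n\leq\sqrt n$, \eqref{eq:local} gives $G_n\geq cn^{-2r}$. So for large $N$ this event implies $M_n'\leq\delta G_n$.

Let $\tau$ be the first $n\geq N$ with $M_n''>\delta G_n$. Changing measure at $\tau$, and then using \eqref{eq:local} and \eqref{eq:max},
\[
\delta\,P_0(\tau\leq2N)\leq E_0\Big[\frac{M_\tau''}{G_\tau};\,\tau\leq2N\Big]=\int_{U_N}E_\theta\Big[\frac1{G_\tau};\,\tau\leq2N\Big]\Pi(\dd\theta)\leq CN^r\,\Pi(U_N).
\]
Therefore
\[
P_0\Big(\max_{N\leq n\leq2N}M_n/G_n>2\delta\Big)\leq C\delta^{-1}N^rT(\kappa N/2)+CNe^{-\kappa N/4}.
\]
The right side tends to zero if $u^rT(u)\to0$, and is summable along $N=2^k$ under \eqref{eq:cosmoment}. This proves both sufficiency statements.

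\medskip
\emph{Necessity in} (i). From now on $t=1$. Let $V_n$ be the union of the cells with $j\geq n^2$ and $p_j\leq e^{-3n}$, so that
\begin{equation}\label{eq:Vn}
\Pi(V_n)\geq T(3n)-n^2e^{-3n}.
\end{equation}
Along any sequence of $n$ with $\Pi(V_n)\geq e^{-n}$, Lemma~\ref{lem:osc}(i) applies to $\Pi(\cdot\mid V_n)$ and gives $M_n\geq\Pi(V_n)/2$ with probability tending to one. By Lemma~\ref{lem:local}, $n^rG_n$ is bounded in probability. If $\limsup u^rT(u)>0$, then $\limsup n^r\Pi(V_n)>0$ by monotonicity of $T$, so $M_n/G_n$ does not tend to zero in probability. If $u^rT(u)\to\infty$, then $M_n/G_n\to\infty$ in probability.

\medskip
\emph{Necessity in} (ii). The idea is that the marginal likelihood of a block of cells stays near one for a while and later collapses. Being a martingale with bounded relative jumps, it reaches a height $v$ in between with probability of order $1/v$.

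Suppose that \eqref{eq:cosmoment} fails. Let block $k$ be the union of the cells with $j\geq4^k$ and $2^k\leq\ln(1/p_j)<2^{k+1}$, and let $w_k$ be its mass. It has at most $e^{2^{k+1}}$ cells. The restriction $j\geq4^k$ discards mass at most $4^ke^{-2^k}$, so $\sum_k2^{kr}w_k=\infty$. Fix an integer $l\geq1$ with $\kappa2^l\geq3$, and put
\[
a_k=\min(1,2^{kr}w_k),\qquad m_k=2^{k-2},\qquad n_k=2^{k+l}.
\]
There is a set $\mathcal K$ of large integers, contained in one residue class modulo $l+3$, on which $a_k\geq2^{-k}$ and for which $\sum_{k\in\mathcal K}a_k=\infty$. The windows $[m_k,n_k]$, $k\in\mathcal K$, are disjoint.

Fix $k\in\mathcal K$ and write $m=m_k$ and $\mathscr F_n=\sigma(X_{1:n})$. Let $Q$ be the prior conditioned on block $k$, let $\tilde P=\int P_\theta\,Q(\dd\theta)$, and let $Y_n=\int R_n\,\dd Q$. Then $Y_n$ is the density of $\tilde P$ with respect to $P_0$ on $\mathscr F_n$, and $Y_{n+1}\leq3Y_n$. Define
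\[
A_k=\Big\{\tfrac12\leq Y_m<2,\quad W_m\leq2,\quad E_0\big[Y_{n_k}^{1/2}\mid\mathscr F_m\big]\leq e^{-2^{k-1}}\Big\}\in\mathscr F_m .
\]
Since $w_k\geq2^{-k(r+1)}$, Lemma~\ref{lem:osc}(i) applies to $Q$ at time $m$ for large $k$. Lemma~\ref{lem:osc}(ii) gives $E_0Y_{n_k}^{1/2}\leq Ce^{-2^k}$, and $P_0(W_m>2)\leq2e^{-8}$. Hence $P_0(A_k)\geq1/2$ for large $k$.

Fix $K\geq2$, put $v=K/a_k\leq K2^k$, and let $\tau$ be the first $n\geq m$ with $Y_n\geq v$. On $A_k$, for large $k$,
\[
\tilde P(\tau>n_k\mid\mathscr F_m)\leq\frac{E_0[Y_{n_k};\,Y_{n_k}<v\mid\mathscr F_m]}{Y_m}\leq2\sqrt v\,e^{-2^{k-1}}\leq\frac14 .
\]
Under $\tilde P$ and given $\mathscr F_m$, the later observations are a mixture of iid sequences from densities $g_\theta$ with $\theta\geq4^k\geq\sqrt{n_k}$. Apply \eqref{eq:max} to them and use the triangle inequality. As $n_k/m$ is constant, there is $w$, independent of $k$ and $K$, such that $\tilde P(\max_{m\leq n\leq n_k}W_n>w\mid\mathscr F_m)\leq1/4$ on $A_k$.

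Let $D_k=\{\tau\leq n_k,\ W_\tau\leq w\}\in\mathscr F_{n_k}$. On $A_k$ we have $\tau>m$, and so $Y_\tau\leq3v$. Therefore, on $A_k$,
\[
\frac12\leq\tilde P(D_k\mid\mathscr F_m)=\frac{E_0[Y_\tau;\,D_k\mid\mathscr F_m]}{Y_m}\leq6v\,P_0(D_k\mid\mathscr F_m).
\]
In other words, $P_0(D_k\mid\mathscr F_{m_k})\geq a_k1_{A_k}/(12K)$ for large $k\in\mathcal K$.

The series $\sum_{k\in\mathcal K}a_k1_{A_k}$ diverges with probability at least $1/2$. Indeed, if it is bounded on an event $\Omega$, then $\sum_{k\in\mathcal K}a_kP_0(A_k\cap\Omega)<\infty$, which forces $P_0(\Omega)\leq1/2$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $D_k$ occur with probability at least $1/2$. On $D_k$,
\[
M_\tau\geq w_kv\geq K2^{-kr},\qquad G_\tau\leq C2^{-kr},
\]
where the second bound follows from \eqref{eq:local} and $C$ does not depend on $K$. Letting $K\to\infty$ shows that $\limsup_nM_n/G_n=\infty$ with probability at least $1/2$. The event is invariant under finite permutations of the data, so the Hewitt--Savage law gives it probability one.
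\end{proof}

\begin{corollary}\label{cor:monotone}
Let the prior density be continuous, positive at the origin and eventually nonincreasing. The posterior is consistent at the uniform density almost surely if and only if
\[
\int(\ln^+\theta)^{1/4}\,\Pi(\dd\theta)<\infty,
\]
and in probability if and only if $\Pi([y,\infty))=o\{(\ln y)^{-1/4}\}$ as $y\to\infty$.
\end{corollary}

\begin{proof}
Monotonicity gives $p_j\leq2/j$ for large $j$. Hence, for large $u$,
\[
\Pi([3e^u,\infty))\leq T(u)\leq\Pi([e^{u/2},\infty))+2e^{-u/2}.
\]
Condition \eqref{eq:cosmoment} is equivalent to $\int_1^\infty u^{r-1}T(u)\,\dd u<\infty$. Apply Theorem~\ref{thm:cosine} with $r=1/4$.
\end{proof}

For instance, the smooth and strictly decreasing density
\begin{equation}\label{eq:example}
\pi_b(\theta)=\frac{b}{(e+\theta)\{\ln(e+\theta)\}^{1+b}},\qquad b>0,
\end{equation}
gives an inconsistent posterior exactly when $b\leq1/4$. Every $g_\theta$ is in its KL support, because $\theta\mapsto\ln g_\theta$ is continuous in $L^1$. This disproves the conjecture of \citet{bariletto2025}. A tail of order $(\ln y)^{-1/4}(\ln\ln y)^{-1}$ gives a posterior that is consistent in probability and yet, almost surely, moves nearly all its mass away from the truth infinitely often.

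The necessary condition of \citet{bariletto2025} is that, for some $\gamma>0$, the densities with $R_n\approx e^{\gamma n}$ have prior mass close to $e^{-\gamma n}$ infinitely often. Here this requires no tuning of the prior.

\begin{proposition}\label{prop:alignment}
Suppose that $\ln T(u)=o(u)$, and let $\gamma=1-\ln2$. For $\chi>0$, put $\Sigma_n=\{\theta:|n^{-1}\ln R_n(\theta)-\gamma|\leq\chi\}$. Then $|n^{-1}\ln\Pi(\Sigma_n)+\gamma|\leq2\chi$ with $P_0$-probability tending to one.
\end{proposition}

\begin{proof}
We have $\Pi(\Sigma_n)\leq e^{-n(\gamma-\chi)}\int R_n\,\dd\Pi$, and the integral has mean one. For the lower bound, let $Q_n=\Pi(\cdot\mid V_n)$, where $\Pi(V_n)=e^{-o(n)}$ by \eqref{eq:Vn}. Under $P_\theta$, the variable $\ln g_\theta(X_1)$ has uniformly bounded variance. As $\theta\to\infty$, its mean tends to $(2\pi)^{-1}\int_0^{2\pi}(1+\cos y)\ln(1+\cos y)\,\dd y=\gamma$. By Chebyshev's inequality,
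\[
E_0\int_{\Sigma_n^c}R_n\,\dd Q_n=\int P_\theta(\theta\notin\Sigma_n)\,Q_n(\dd\theta)\to0 .
\]
Together with Lemma~\ref{lem:osc}(i), this gives $\int_{\Sigma_n}R_n\,\dd Q_n\to1$ in probability. Hence $\Pi(\Sigma_n)\geq\Pi(V_n)e^{-n(\gamma+\chi)}/2$ with probability tending to one.
\end{proof}

Thus every prior in \eqref{eq:example} is aligned with the likelihood at the same $\gamma$, which is determined by the shape of the cosine wave. Whether the posterior is consistent depends on polynomial factors that this alignment does not register.

\section{The size of the exceptional set}\label{sec:size}

We return to general models. By Lemma~\ref{lem:doob}, the prior probability of an error at sample size $n$ is roughly $n^{-r}$. In a smooth family, an error at one parameter is also an error throughout a ball of radius $n^{-1/2}$ around it. There is room for only about $n^{d/2-r}$ such balls, which is the count for a set of dimension $d-2r$. The following definitions make this precise.

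\begin{definition}\label{def:regular}
Let $\Theta\subseteq\RR^d$ be open. A family $\{f_\theta:\theta\in\Theta\}$ is \emph{regular} if it is Hellinger continuous and every point lies in an open ball $U\subseteq\Theta$ with the following property. There is a measurable $H:\XX\to[0,\infty)$ such that $\int Hf_\theta\,\dd\lambda<\infty$ for $\theta\in U$, and
\begin{equation}\label{eq:regular}
f_\theta(x)^2\leq e^{|h|^2H(x)}f_{\theta+h}(x)f_{\theta-h}(x)\quad\text{for $\lambda$-almost every $x$, whenever }\theta\pm h\in U.
\end{equation}
\end{definition}

Inequality \eqref{eq:regular} holds if the second derivatives of the log-likelihood are locally dominated by an integrable function. Identifiability is not required, and the Fisher information may be singular.

\begin{definition}\label{def:slices}
Let $\Theta\subseteq\RR^d$ be open, and let $\eta$ range over a probability space with law $\Lambda$. A measurable map $(\theta,\eta)\mapsto f_{\theta,\eta}\in\FF$ is a \emph{system of $d$-dimensional slices} of $\Pi$ if
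\[
\Pi(A)\geq\iint1_A(f_{\theta,\eta})\,\pi(\theta,\eta)\,\dd\theta\,\Lambda(\dd\eta)\quad\text{for all Borel }A,
\]
for a measurable $\pi$ such that each $\pi(\cdot,\eta)$ is bounded away from zero on compact subsets of $\Theta$.
\end{definition}

A parametric model with a continuous positive prior density is a single slice, and so is each such component of a prior on models of varying dimension. In a nonparametric model, $\theta$ may consist of any $d$ coordinates with a continuous positive conditional density, and $\eta$ of all the others.

We write $\HH^s$ for $s$-dimensional Hausdorff measure on $\RR^d$, so that $\HH^0$ is counting measure. We use Frostman's lemma \citep[Theorem~8.8]{mattila1995}: a Borel set of positive $\HH^s$ measure carries a nonzero finite measure $\nu$ that gives mass at most $\rho^s$ to every ball of radius $\rho$. For $s=0$, a point mass serves.

\begin{theorem}\label{thm:main}
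Let $\Pi$ be any prior with an entropy moment of order $r>0$. Let $f_{\theta,\eta}$ be a system of $d$-dimensional slices, and put $\mathcal E_\eta=\{\theta\in\Theta:f_{\theta,\eta}\in\mathcal E(\Pi)\}$. For $\Lambda$-almost every $\eta$, the following statements hold.
\begin{enumerate}
\item[\textnormal{(i)}] If $\theta\mapsto f_{\theta,\eta}$ is regular, then $\HH^{d-2r}(\mathcal E_\eta)=0$ when $r<d/2$, and $\mathcal E_\eta$ is empty when $r\geq d/2$.
\item[\textnormal{(ii)}] If $\theta\mapsto f_{\theta,\eta}$ is locally H\"older of order $\alpha$ in the Hellinger metric, then $\mathcal E_\eta$ has Hausdorff dimension at most $d-2\alpha r$, and is empty when this number is negative.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D_k(f,\eps)$ be the event that $\Pi_n(B(f,\eps))<1-\eps$ for some $n\in[2^k,2^{k+1}]$. It depends on the first $N=2^{k+1}$ observations. Put $u_{k,\eps}(f)=F^\infty(D_k(f,\eps))$. Lemma~\ref{lem:doob} gives $\int\sum_k2^{kr}u_{k,\eps}\,\dd\Pi<\infty$. By Definition~\ref{def:slices} and Tonelli's theorem, for almost every $\eta$,
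\begin{equation}\label{eq:summable}
\sum_k2^{kr}\int_{K'}u_{k,\eps}(f_{t,\eta})\,\dd t<\infty
\end{equation}
for all rational $\eps\in(0,1/2)$ and all compact $K'\subseteq\Theta$. Fix such an $\eta$ and drop it from the notation.

(i) Since \eqref{eq:summable} persists when $r$ is decreased, we may assume $r\leq d/2$. Put $s=d-2r$ and suppose that $\HH^s(\mathcal E_\eta)>0$. Then $\HH^s(\mathcal E_\eta\cap K)>0$ for a closed ball $K$ contained in one of the balls $U$ of Definition~\ref{def:regular}. Let $\nu$ be a Frostman measure on $\mathcal E_\eta\cap K$, and let $K'\subseteq U$ be a slightly larger concentric closed ball.

Fix a rational $\eps\in(0,1/2)$ and an integer $M$, and put $\rho=N^{-1/2}$. For large $k$, uniform continuity gives $d_h(f_\theta,f_{\theta+h})\leq\eps$ for all $\theta\in K$ and $|h|\leq\rho$. Consequently,
\begin{equation}\label{eq:inclusion}
D_k(f_\theta,2\eps)\subseteq D_k(f_{\theta+h},\eps).
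\end{equation}
On the event $\Gamma_k=\{\sum_{i\leq N}H(X_i)\leq MN\}$, inequality \eqref{eq:regular} yields
\[
f_\theta^N\leq e^{M/2}\big(f^N_{\theta+h}f^N_{\theta-h}\big)^{1/2}\leq\tfrac12e^{M/2}\big(f^N_{\theta+h}+f^N_{\theta-h}\big).
\]
Integrate over $D_k(f_\theta,2\eps)\cap\Gamma_k$, use \eqref{eq:inclusion}, and average over $|h|\leq\rho$. This gives
\begin{equation}\label{eq:submean}
F_\theta^\infty\big(D_k(f_\theta,2\eps)\cap\Gamma_k\big)\leq C\rho^{-d}\int_{|t-\theta|\leq\rho}u_{k,\eps}(f_t)\,\dd t,
\end{equation}
where $C$ depends only on $M$ and $d$. Now integrate against $\nu$ and exchange the integrals:
\[
\int F_\theta^\infty\big(D_k(f_\theta,2\eps)\cap\Gamma_k\big)\,\nu(\dd\theta)\leq C\rho^{s-d}\int_{K'}u_{k,\eps}(f_t)\,\dd t .
\]
Since $\rho^{s-d}=2^{(k+1)r}$, the right side is summable by \eqref{eq:summable}.

Hence, for $\nu$-almost every $\theta$, the left side of \eqref{eq:submean} is summable for all rational $\eps$ and all integers $M$. For such a $\theta$, choose $M>\int Hf_\theta\,\dd\lambda$. By the strong law, $\Gamma_k$ holds for all large $k$, almost surely under $F_\theta^\infty$. By the Borel--Cantelli lemma, only finitely many of the events $D_k(f_\theta,2\eps)$ occur. So the posterior is consistent at $f_\theta$ for $\nu$-almost every $\theta$. This is impossible, because $\nu$ is nonzero and carried by $\mathcal E_\eta$.

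(ii) Let $s\geq0$ satisfy $s>d-2\alpha r$, and suppose that $\HH^s(\mathcal E_\eta)>0$. Choose $K$, $K'$ and $\nu$ as before, with the H\"older bound valid on $K'$, and put $\rho=(k^2N)^{-1/(2\alpha)}$. For densities $f,g$ and any event $D$ depending on $N$ observations,
\[
\int_Df^N\leq2\int_Dg^N+2d_h^2(f^N,g^N)\leq2\int_Dg^N+2Nd_h^2(f,g).
\]
With \eqref{eq:inclusion}, this proves \eqref{eq:submean} without $\Gamma_k$ on the left and with an additional term $Ck^{-2}$ on the right. Moreover, $\rho^{s-d}=O(2^{kr})$. The same argument now gives a contradiction.
\end{proof}

Three special cases illustrate the theorem.
\begin{enumerate}
\item A regular $d$-parameter model satisfying \eqref{eq:growth} is consistent at every parameter under any continuous positive prior density with $\int(\ln^+|\theta|)^{d/2}\,\dd\Pi<\infty$. No condition on the weak limits of the model is needed.

\item For a nonparametric prior with an entropy moment of order one, Doob's ``almost every'' becomes ``every'' in any two coordinates that define regular slices. The null set of the remaining coordinates does not depend on those two.

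\item Consider Gaussian location mixtures with any prior on mixing measures on $[-1,1]$ and an independent half-Cauchy prior on the bandwidth $\sigma$. Rounding $\ln\sigma$, the locations and the weights covers the mixtures with $1/n\leq\sigma\leq n$ by $e^{Cn}$ balls of any given radius. By Lemma~\ref{lem:sieve}, all entropy moments of order $r<1$ are finite. As a function of $\sigma$, the kernel satisfies \eqref{eq:regular} with $H(x)=C(1+x^2)$, and this passes to mixtures by the Cauchy--Schwarz inequality. So, for almost every mixing measure, the posterior is consistent at every bandwidth.
\end{enumerate}

\subsection{Every null set occurs}

We now construct a single model in which Theorem~\ref{thm:main}(i) is exact for all $r$. Fix infinitely differentiable functions $b,\omega:\RR\to\RR$ such that
\begin{gather*}
b(t)=t\ \text{ for }t\leq3,\qquad b(t)=\sin t\ \text{ for }t\geq4,\\
\omega(t)=0\ \text{ for }t\leq2,\qquad\omega'(t)>0\ \text{ for }t>2,\qquad\omega(t)=t\ \text{ for }t\geq4 .
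\end{gather*}
Let $\phi$ be the standard normal density on $\RR^d$, and let $g_\omega$ be the cosine density with $a=1/2$. For $\theta\in\RR^d$, put $\mu(\theta)=(b(\theta_1),\theta_2,\dots,\theta_d)$ and
\begin{equation}\label{eq:model}
f_\theta(y,x)=\phi(y-\mu(\theta))\,g_{\omega(\theta_1)}(x),\qquad(y,x)\in\RR^d\times[0,1].
\end{equation}
On $\{\theta_1\leq2\}$ this is the normal location model with an independent uniform coordinate.

The densities are positive and smooth in all variables. The identity $g_\omega''(0)/g_\omega(0)=-\omega^2/3$ shows that $\omega\mapsto g_\omega$ is injective, with a nonzero derivative for $\omega>0$. It follows that the model is identifiable and that its Fisher information is positive definite everywhere. The information is also bounded, so $\theta\mapsto f_\theta$ is Lipschitz in $d_h$. Finally, the second derivatives of $\ln f_\theta$ in $\theta$ are locally bounded by $C(1+|y|)$, so the model is regular.

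Let $\mathcal P_r$ be the class of priors on $\RR^d$ with a positive, infinitely differentiable density and with $\int(\ln^+|\theta|)^r\,\dd\Pi<\infty$. Each of them has the whole model in its KL support.

\begin{theorem}\label{thm:converse}
Let $0<r<d/2$ and $E\subseteq[0,1]^d$. In model \eqref{eq:model}, the following are equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] $\HH^{d-2r}(E)=0$.
\item[\textnormal{(ii)}] For some prior in $\mathcal P_r$, the posterior is inconsistent at every $\theta_\star\in E$.
\item[\textnormal{(iii)}] For some prior in $\mathcal P_r$ and some $\eps_0>0$, at every $\theta_\star\in E$,
\[
\liminf_{n\to\infty}\Pi_n(B(f_{\theta_\star},\eps_0))=0\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). By Lemma~\ref{lem:sieve} and Theorem~\ref{thm:main}, (ii) implies (i). Assume (i), and put $s=d-2r$.

There are closed balls with centers $a_j\in[0,1]^d$ and radii $\rho_j\in(0,1]$ such that $\sum_j\rho_j^s<\infty$ and each point of $E$ lies in infinitely many of them. Enlarging the radii by at most a factor $\sqrt2$, we may assume that $n_j=\rho_j^{-2}$ is an integer. Note that $n_j\to\infty$. Choose positive $K_j\to\infty$ with $\sum_jK_j\rho_j^s<\infty$.

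Put $m_j=\lceil e^{2n_j}\rceil$, and let $Q_j^0$ be uniform on the points
\[
(\arcsin a_{j1}+2\pi l,\ a_{j2},\dots,a_{jd}),\qquad m_j\leq l<2m_j .
\]
At each of them, $\mu(\theta)=a_j$ and $\omega(\theta_1)=\theta_1\geq n_j^2$. The first coordinates lie in distinct cells, so Lemma~\ref{lem:osc}(i) gives $\|\int f_\theta^{n_j}\,Q_j^0(\dd\theta)-f_{a_j}^{n_j}\|_1\to0$. Let $Q_j$ be the convolution of $Q_j^0$ with a smooth probability density supported in the ball of radius $1/n_j$ around the origin. Since $\|f^n-g^n\|_1\leq2\sqrt n\,d_h(f,g)$ and the model is Lipschitz, we still have
\begin{equation}\label{eq:mimic}
\Big\|\int f_\theta^{n_j}\,Q_j(\dd\theta)-f_{a_j}^{n_j}\Big\|_1\to0 .
\end{equation}
Define
\[
\Pi(\dd\theta)\propto\phi(\theta)\,\dd\theta+\sum_jK_j\rho_j^d\,Q_j(\dd\theta).
\]
The total mass is finite. The supports of the $Q_j$ lie in $\{\theta_1>2\}$ and move off to infinity, so the density is smooth and positive. On the support of $Q_j$ we have $\ln^+|\theta|\leq Cn_j$, and $\sum_jK_j\rho_j^dn_j^r=\sum_jK_j\rho_j^s<\infty$. Thus $\Pi\in\mathcal P_r$.

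Fix $\theta_\star\in E$. Let $j\to\infty$ through the indices with $|\theta_\star-a_j|\leq\rho_j$, and write $n=n_j$. The laws of $n$ observations from $f_{\theta_\star}$ and from $f_{a_j}$ differ by a Gaussian shift of length $\sqrt n\,|\theta_\star-a_j|\leq1$. They are therefore mutually contiguous, and $\ln R_n(f_{a_j})$ is bounded in probability. By \eqref{eq:mimic}, under $\theta_\star$,
\[
K_j\rho_j^d\int R_n\,\dd Q_j=K_j\,n^{-d/2}\,R_n(f_{a_j})\{1+o_P(1)\}.
\]
On the other hand, if $\bar Y_n$ is the mean of the Gaussian coordinates,
\[
\int_{\theta_1\leq2}R_n(f_\theta)\phi(\theta)\,\dd\theta\leq n^{-d/2}\exp\{n|\bar Y_n-\theta_\star|^2/2\}=O_P(n^{-d/2}).
\]
Since $K_j\to\infty$, we obtain $\Pi_{n_j}(\theta_1\leq2)\to0$ in probability, and hence almost surely along a subsequence.

It remains to see that $\{f_\theta:\theta_1>2\}$ is at positive Hellinger distance from $\{f_\theta:\theta\in[0,1]^d\}$. For $2<\theta_1\leq3$, the Gaussian means differ by at least one. For $\theta_1\geq3$, we have $\omega(\theta_1)\geq\omega(3)>0$, and \eqref{eq:separation} applies to the last coordinate. This proves (iii).
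\end{proof}

\begin{corollary}
For every $r\in(0,d/2)$ there is a prior in $\mathcal P_r$ whose set of inconsistent parameters has Hausdorff dimension exactly $d-2r$ and is residual in $[0,1]^d$. For $r\geq d/2$, every prior in $\mathcal P_r$ is consistent at every parameter.
\end{corollary}

\begin{proof}
Let $E$ be the union of a dense $G_\delta$ subset of the cube of dimension zero and a sequence of Cantor sets in the cube whose dimensions increase strictly to $d-2r$. Then $E$ has dimension $d-2r$ and $\HH^{d-2r}(E)=0$. Apply Theorems~\ref{thm:main} and~\ref{thm:converse}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The belief that Hellinger inconsistency is exceptional has an exact quantitative form. An entropy moment of order $r$ confines inconsistency to a set of codimension at least $2r$, and every set that is null at that dimension can be affected, even in a smooth parametric model. The moment can be checked from the prior alone. In the cosine model a moment condition of the same type is necessary and sufficient. The priors that violate it can be smooth and monotone, and their only unusual feature is a very heavy tail.

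\subsection{Future work}

Theorem~\ref{thm:main} treats polynomial moments and finite codimension. Stretched exponential moments should give exceptional sets of infinite codimension, and it would be useful to find the measure that describes them exactly. Part (ii) of the theorem has no matching converse for $\alpha<1$. Finally, the exponent $1/4$ in Corollary~\ref{cor:monotone} is the exponent of decay of the local marginal likelihood at a point where the Fisher information vanishes. It would be interesting to determine the exact size of the exceptional set within the singular parameters of a general analytic model.

\end{document}
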